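\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of the Sharpness Regret Bound\\ in Safe Optimization with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a safe optimization problem with bandit feedback in which an unknown linear function of each action must stay in an arbitrary compact set.
Hutchinson, Turan and Alizadeh bounded the regret of a two-phase algorithm for this problem in terms of the \emph{sharpness} of the set of feasible responses.
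We give a short proof of their theorem that uses only textbook calculus, linear algebra and probability.
In particular, a rank-one identity and a scalar differential inequality take the place of the matrix Chernoff theorem, with no loss in the constants.
The resulting bound is slightly stronger than the original, and it yields the $\tilde{\mathcal{O}}(T^{2/3})$ rate without any analysis of polytopes.
For one-dimensional actions the published confidence radius has to be enlarged, and we show by example that the theorem is false otherwise.
\end{abstract}

\section{Introduction}

A learning algorithm that must be safe in every round can only play actions whose safety it is able to certify.
It therefore keeps a margin from the boundary of the constraint set, and the cost of this margin depends on the shape of the set.
\citet{hta23} quantified the cost for general compact sets through a property called sharpness, and their main theorem bounds the regret of a safe optimistic algorithm in terms of it.

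In this work, we prove that theorem from first principles.
We keep the usual decomposition of the regret into two terms, as well as the original idea of comparing with a point of a shrunk set.
The proof is simpler in three respects.
(1) It needs no matrix concentration theory. The original imports an eigenvalue bound that rests on the matrix Chernoff theorem, whose standard proofs use the Golden--Thompson inequality or Lieb's concavity theorem. We obtain the same bound by removing one sample at a time, using the product rule and H\"older's inequality.
(2) One estimate on the confidence width controls both regret terms. It replaces a chain of inclusions through five auxiliary sets, and the three supporting results on nonemptiness reduce to a few lines.
(3) The widths are summed without truncation. This removes a factor from the bound, along with a condition $\beta_T \geq 1$ that the original proof uses but its theorem does not state.
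We also include the standard proof for the confidence sets, so that no result from the bandit literature is assumed.

\textbf{Related work: }The closest work is \citet{hta23}, which builds on the two-phase algorithm of \citet{amani19}.
Shrunk polytopes appear earlier in \citet{fereydounian20} and \citet{chaudhary22}.
More recently, \citet{zibaie25} extended the sharpness bound to private feedback, and \citet{hta24} obtained $\tilde{\mathcal{O}}(\sqrt{T})$ regret with other algorithms for linear rewards and convex safety sets.
The latter result does not cover the present setting.

Several of our steps are known.
The confidence sets come from the method of mixtures \citep{pena04,abbasi11}.
Summing widths with a determinant is the argument of \citet{dani08} and \citet{abbasi11}, and \citet{li17} and \citet{amani19} start this sum after an exploration phase, as we do.
Contracting a convex set toward an interior point is a device of \citet{flaxman05}, which \citet{hta24} apply to safe bandits.

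The statement of our eigenvalue bound is Lemma 1 in \citet{amani19}, a special case of the matrix Chernoff theorem \citep{ahlswede02,tropp12}.
Differential inequalities for the expected trace exponential were used by \citet{mackey14}, who derive them from exchangeable pairs and a mean value trace inequality.
\citet{tropp25} treats the smallest eigenvalue with Stein's method and Stahl's theorem, and removing one sample is a classical technique for sample covariance matrices.
We are not aware of an earlier appearance of the particular rank-one argument given here.

\textbf{Notation}:
We write $[n] = \{1,\dots,n\}$ and $\|v\|_A = (v^\top A v)^{1/2}$.
The semidefinite order is $\succeq$, and $\lambda_{\min}$ is the smallest eigenvalue.
The unit cube is $\mathcal{B} = [-1,1]^n$, and $\dist_p(y,\mathcal{D}) = \inf_{z \in \mathcal{D}} \|y - z\|_p$.
The Euclidean diameter of $\mathcal{D}$ is $r_{\mathcal{D}}$.
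Logarithmic factors are suppressed in $\tilde{\mathcal{O}}$.

\section{Problem Setup}

The setting is that of \citet{hta23}.
In round $t \in [T]$, an agent plays $x_t$ in a compact set $\mathcal{A} \subset \mathbb{R}^d$ and sees $y_t = \Theta_* x_t + \epsilon_t$.
The unknown matrix $\Theta_* \in \mathbb{R}^{n \times d}$ has rank $n \leq d$ and rows $\theta_*^1,\dots,\theta_*^n$.
The agent knows a reward function $f:\mathbb{R}^n \to \mathbb{R}$ and a compact safety set $\mathcal{E} \subset \mathbb{R}^n$.
The feasible actions and feasible responses form the compact sets
\[
\mathcal{X} := \{x \in \mathcal{A} : \Theta_* x \in \mathcal{E}\}, \qquad \mathcal{Y} := \Theta_* \mathcal{X} = \Theta_*\mathcal{A} \cap \mathcal{E}.
\]
With $y_*$ a maximizer of $f$ on $\mathcal{Y}$, the regret is $R_T := \sum_{t=1}^T r_t$, where $r_t := f(y_*) - f(\Theta_* x_t)$.

\begin{assumption}\label{ass:bounds}
There are known constants $L$ and $S$ with $\|x\|_2 \leq L$ on $\mathcal{A}$ and $\|\theta_*^i\|_2 \leq S$ for each $i \in [n]$.
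\end{assumption}

\begin{assumption}\label{ass:noise}
Let $\mathcal{F}_t = \sigma(x_1,\dots,x_{t+1},\epsilon_1,\dots,\epsilon_t)$. For a known $R$, each noise coordinate satisfies $\mathbb{E}[e^{\lambda \epsilon_t^i} \mid \mathcal{F}_{t-1}] \leq e^{\lambda^2 R^2/2}$ for all $\lambda \in \mathbb{R}$.
\end{assumption}

\begin{assumption}\label{ass:lip}
Any $y,z \in \mathcal{E}$ satisfy $|f(y) - f(z)| \leq M \|y - z\|_2$.
\end{assumption}

Let $\mathcal{G}^0$ consist of those $x \in \mathcal{A}$ for which $\Theta x \in \mathcal{E}$ whenever all rows of $\Theta$ have Euclidean norm at most $S$.
The agent knows this set, and $\mathcal{G}^0 \subseteq \mathcal{X}$.

\begin{assumption}\label{ass:init}
The set $\mathcal{G}^0$ contains an open ball.
\end{assumption}

\section{The Algorithm}\label{sec:alg}

The algorithm of \citet{hta23} has parameters $\nu > 0$, $\delta \in (0,1/2)$ and $T' \in [T]$.
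It maintains the matrix $V_t = \nu I + \sum_{s \leq t} x_s x_s^\top$, the estimates $\hat\theta_t^i = V_t^{-1} \sum_{s \leq t} x_s y_s^i$, and the sets
\begin{align*}
\mathcal{C}_t &:= \big\{ [\theta^1 \cdots \theta^n]^\top : \|\theta^i - \hat\theta_t^i\|_{V_t} \leq \sqrt{\beta_t} \text{ for all } i \in [n] \big\},\\
\mathcal{G}_t &:= \{ x \in \mathcal{A} : \Theta x \in \mathcal{E} \text{ for all } \Theta \in \mathcal{C}_t \},
\end{align*}
where
\begin{equation}\label{eq:beta}
\sqrt{\beta_t} := R \sqrt{\max(d,2) \log \Big( \frac{1 + tL^2/\nu}{\delta/n} \Big)} + \sqrt{\nu}\, S.
\end{equation}
It runs in two phases.
\begin{enumerate}
\item \emph{Pure exploration} ($t \leq T'$). Sample $x_t$ from $\mathcal{G}^0$, independently across rounds, so that $\mathbb{E}[x_t x_t^\top] \succeq \lambda_- I$ with $\lambda_- > 0$.\footnote{Independence is implicit in the original, which invokes a lemma of \citet{amani19} on i.i.d.\ samples.}
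\item \emph{Exploration-exploitation} ($t > T'$). Select $(x_t,\tilde\Theta_t) \in \argmax_{(x,\Theta) \in \mathcal{G}_{t-1} \times \mathcal{C}_{t-1}} f(\Theta x)$ and play $x_t$.\footnote{The maximum exists by compactness if $\mathcal{G}_{t-1}$ is nonempty, as it is on the event we analyze. Otherwise, let the agent play any point of $\mathcal{G}^0$.}
\end{enumerate}
For $d \geq 2$, the radius \eqref{eq:beta} is exactly the published one.
For $d = 1$, the published radius has $1$ in place of $\max(d,2)$, and Appendix \ref{apx:scalar} shows that the regret bound is then false.
The following guarantee is proved in Appendix \ref{apx:prelim}.

\begin{theorem}[after \citealp{abbasi11}]\label{thm:conf}
Under Assumptions \ref{ass:bounds} and \ref{ass:noise}, the probability that $\Theta_* \in \mathcal{C}_t$ for every $t$ is at least $1 - \delta$.
\end{theorem}

\section{Regret Analysis}

We first recall the geometric quantities in the regret bound, and then state the bound and describe its proof.

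\subsection{Geometric Properties of Safety Sets}\label{sec:geom}

Let $\mathcal{D} \subset \mathbb{R}^n$ be compact with nonempty interior.
We need the definitions of \citet{hta23} only for the infinity norm, so we omit the norm from the notation.
The two propositions below are proved in Appendix \ref{apx:prelim}.

\begin{definition}
For $\Delta \geq 0$, the \emph{shrunk version}, \emph{maximum shrinkage} and \emph{sharpness} of $\mathcal{D}$ are
\begin{gather*}
\mathcal{D}_\Delta := \{ y : y + \Delta \mathcal{B} \subseteq \mathcal{D} \}, \qquad
H_{\mathcal{D}} := \sup \{ \Delta : \mathcal{D}_\Delta \neq \emptyset \},\\
\mathrm{Sharp}_{\mathcal{D}}(\Delta) := \sup_{y \in \mathcal{D}} \dist_2(y, \mathcal{D}_\Delta).
\end{gather*}
\end{definition}

\begin{proposition}\label{prop:nonempty}
We have $0 < H_{\mathcal{D}} < \infty$, and $\mathcal{D}_\Delta \neq \emptyset$ whenever $0 < \Delta \leq H_{\mathcal{D}}$.
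\end{proposition}

This applies to $\mathcal{Y}$, which has nonempty interior because it contains the image of an open ball under the surjective linear map $\Theta_*$.
The main theorem needs no other geometry.
The next statement serves only to derive a rate from it.

\begin{proposition}\label{prop:convex}
Suppose that a convex subset of $\mathcal{D}$ contains a point $y$ and a cube $c + h\mathcal{B}$ with $h > 0$. Then $\dist_2(y,\mathcal{D}_\Delta) \leq r_{\mathcal{D}} \Delta / h$ whenever $0 < \Delta \leq H_{\mathcal{D}}$.
\end{proposition}

\subsection{Regret Bound}

Define
\[
\mu := \nu + \frac{\lambda_- T'}{2}, \qquad
\ell := 2L \sqrt{\frac{\beta_T}{\mu}} = \frac{2\sqrt{2\beta_T}\,L}{\sqrt{2\nu + \lambda_- T'}},
\]
and the thresholds
\[
t_\delta := \frac{8L^2}{\lambda_-} \log \frac{d}{\delta}, \qquad
t_h := \frac{8 \beta_T L^2}{\lambda_- H_{\mathcal{Y}}^2} - \frac{2\nu}{\lambda_-}.
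\]
The condition $T' \geq t_h$ is a rearrangement of $\ell \leq H_{\mathcal{Y}}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:bounds}--\ref{ass:init} hold and $T' \geq \max(t_\delta, t_h)$.
With probability at least $1 - 2\delta$, every action played lies in $\mathcal{X}$ and
\begin{equation}\label{eq:main}
\begin{split}
R_T \leq {}& 2M\sqrt{n}\,LST' + M (T - T') \dist_2(y_*, \mathcal{Y}_\ell)\\
& + M \sqrt{8 n \beta_T (T - T')\, d \log \Big( \frac{TL^2}{d\nu} \Big)}.
\end{split}
\end{equation}
In particular, the bound of \citet{hta23} holds:
\begin{equation}\label{eq:original}
\begin{split}
R_T \leq {}& 2M\sqrt{n}\,LST' + M (T - T')\, \mathrm{Sharp}_{\mathcal{Y}}(\ell)\\
& + M \max(H_{\mathcal{Y}},1) \sqrt{8 n \beta_T (T - T')\, d \log \Big( \frac{1 + TL^2}{d\nu} \Big)}.
\end{split}
\end{equation}
\end{theorem}

The original proof ends with $\log(1 + TL^2/(d\nu))$, which differs from the logarithm in its statement \eqref{eq:original}.
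Inequality \eqref{eq:main} implies both versions term by term.

\begin{corollary}\label{cor:main}
Suppose also that a convex subset of $\mathcal{Y}$ contains $y_*$ and a cube $c + h\mathcal{B}$ with $h > 0$.
Then the second term of \eqref{eq:main} is at most $M (T - T')\, r_{\mathcal{Y}} \ell / h$, and $T' = \lceil \max(T^{2/3}, t_\delta, t_h) \rceil$ gives $R_T = \tilde{\mathcal{O}}(T^{2/3})$.
\end{corollary}

This follows from Proposition \ref{prop:convex}, since $\beta_T$ and $t_h$ are $\mathcal{O}(\log T)$ and hence $\ell = \tilde{\mathcal{O}}(T^{-1/3})$.
It contains the original corollary for \emph{polytope-sharp} sets, in which every point of $\mathcal{Y}$ is assigned a full-dimensional polytope that contains it and lies in $\mathcal{Y}$.
Indeed, let $h$ be the maximum shrinkage of the polytope assigned to $y_*$.
The second term in the original corollary is $M(T - T')\, n \Gamma_{\mathcal{Y}} \ell$, and its constant $\Gamma_{\mathcal{Y}}$ is at least $r_{\mathcal{Y}}/h$ by definition.

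Appendix \ref{apx:main} contains the full proof of Theorem \ref{thm:main}.
Apart from Theorem \ref{thm:conf}, its only probabilistic step is the following lemma.

\begin{lemma}\label{lem:eig}
If $T' \geq t_\delta$, then $V_{T'} \succeq \mu I$ with probability at least $1 - \delta$.
\end{lemma}

To prove it, we differentiate $\mathbb{E} \tr e^{-sW}$ in $s$, where $W = \sum_{t \leq T'} u_t u_t^\top$ and $u_t = x_t/L$.
This produces the quadratic forms $u_t^\top e^{-sW} u_t$, which are awkward only because $W$ depends on $u_t$.
We show that deleting $u_t$ from $W$ costs at most a factor $1 - s$, after which independence applies.

The rest of the proof is deterministic.
For $t > T'$, we write
\begin{equation}\label{eq:split}
r_t = \underbrace{f(y_*) - f(\tilde\Theta_t x_t)}_{\text{Term I}} + \underbrace{f(\tilde\Theta_t x_t) - f(\Theta_* x_t)}_{\text{Term II}}.
\end{equation}
After exploration, every response is known to within $\ell$ in each coordinate.
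Thus every action with response in $\mathcal{Y}_\ell$ is available to the algorithm, which bounds Term I.
Term II is bounded by the confidence width at $x_t$, and these widths are summed with a determinant.

\appendix

\section{Proofs from Sections \ref{sec:alg} and \ref{sec:geom}}\label{apx:prelim}

\subsection{Proof of Theorem \ref{thm:conf}}

\begin{proof}
Fix $i \in [n]$ and let $z_t = R^{-1} \sum_{s \leq t} x_s \epsilon_s^i$. (If $R = 0$, the noise vanishes and we set $z_t = 0$.)
By Assumption \ref{ass:noise}, for each $g \in \mathbb{R}^d$ the process $\exp(g^\top z_t - \frac12 g^\top (V_t - \nu I) g)$ is a supermartingale starting at $1$.
So is its average over $g \sim N(0, I/\nu)$, which by completing the square equals
\[
(\nu^d / \det V_t)^{1/2} \exp \big( \tfrac12 \|z_t\|_{V_t^{-1}}^2 \big).
\]
By the maximal inequality for nonnegative supermartingales, this stays below $n/\delta$ for all $t$ with probability at least $1 - \delta/n$.
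Since $\det V_t \leq (\nu + tL^2)^d$, we then have
\[
\|z_t\|_{V_t^{-1}}^2 \leq d \log (1 + tL^2/\nu) + 2 \log (n/\delta) \leq \max(d,2) \log \Big( \frac{1 + tL^2/\nu}{\delta/n} \Big).
\]
The identity $\hat\theta_t^i - \theta_*^i = V_t^{-1}(R z_t - \nu \theta_*^i)$ now gives $\|\hat\theta_t^i - \theta_*^i\|_{V_t} \leq R \|z_t\|_{V_t^{-1}} + \sqrt{\nu} S \leq \sqrt{\beta_t}$.
A union bound over $i$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nonempty}}

\begin{proof}
As $\mathcal{D}$ is closed, $\mathcal{D}_\Delta = \{ y : \dist_\infty(y, \mathbb{R}^n \setminus \mathcal{D}) \geq \Delta \}$ for $\Delta > 0$.
This distance is continuous and is positive at interior points, so it attains a positive maximum on the compact set $\mathcal{D}$, and that maximum is $H_{\mathcal{D}}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}

\begin{proof}
Let $\alpha = \Delta/h$.
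If $\alpha \leq 1$, convexity gives $(1 - \alpha) y + \alpha (c + h\mathcal{B}) \subseteq \mathcal{D}$.
Hence $y + \alpha(c - y)$ is a point of $\mathcal{D}_\Delta$ within $\alpha r_{\mathcal{D}}$ of $y$.
If $\alpha > 1$, every point of the nonempty set $\mathcal{D}_\Delta$ is that close to $y$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{apx:main}

\subsection{Pure Exploration (Proof of Lemma \ref{lem:eig})}

\begin{proof}
We first show that if $A$ is symmetric, $\|u\|_2 \leq 1$ and $B = A + uu^\top$, then
\begin{equation}\label{eq:rankone}
u^\top e^{-sB} u \geq (1 - s)\, u^\top e^{-sA} u \qquad \text{for all } s > 0.
\end{equation}
Let $a(r) = u^\top e^{-rA} u$ and $b(r) = u^\top e^{-rB} u$, both of which are nonnegative.
The derivative of $e^{-rA} e^{-(s-r)B}$ in $r$ is $e^{-rA} u u^\top e^{-(s-r)B}$.
Integrating it (this is Duhamel's formula) gives
\[
a(s) - b(s) = \int_0^s a(r)\, b(s - r)\, dr,
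\]
so $b(s) \leq a(s)$.
In an eigenbasis of $A$ we have $a(r) = \sum_j p_j e^{-r\alpha_j}$ with $p_j \geq 0$ and $\sum_j p_j \leq 1$.
H\"older's inequality therefore gives $a(r) \leq a(s)^{r/s}$ for $0 < r < s$.
In the same way, $b(s - r) \leq b(s)^{1 - r/s} \leq a(s)^{1 - r/s}$.
The integrand is thus at most $a(s)$, which proves \eqref{eq:rankone}.

Now let $u_t = x_t/L$, $W = \sum_{t \leq T'} u_t u_t^\top$, $k = \lambda_- T'/L^2$ and $m(s) = \mathbb{E} \tr e^{-sW}$.
The matrix $W_t = W - u_t u_t^\top$ is independent of $u_t$, and its ordered eigenvalues are at most those of $W$.
Since $W$ is bounded, we may differentiate under the expectation.
For $0 < s < 1$, inequality \eqref{eq:rankone} and these two properties of $W_t$ give
\begin{align*}
-m'(s) = \sum_{t \leq T'} \mathbb{E}\, u_t^\top e^{-sW} u_t
&\geq (1 - s) \sum_{t \leq T'} \mathbb{E}\, u_t^\top e^{-sW_t} u_t\\
&\geq (1 - s) \frac{\lambda_-}{L^2} \sum_{t \leq T'} \mathbb{E} \tr e^{-sW_t}
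\geq (1 - s)\, k\, m(s).
\end{align*}
As $m(0) = d$, integration yields $m(1/2) \leq d e^{-3k/8}$.
If $\lambda_{\min}(W) < k/2$, then $\tr e^{-W/2} > e^{-k/4}$.
By Markov's inequality, this has probability at most $d e^{-k/8}$, which is at most $\delta$ because $T' \geq t_\delta$.
Otherwise, $V_{T'} = \nu I + L^2 W \succeq \mu I$.
\end{proof}

\subsection{Term I}

From now on we work on the event that the conclusions of Theorem \ref{thm:conf} and Lemma \ref{lem:eig} both hold, which has probability at least $1 - 2\delta$.
Let $T' < t \leq T$.
Then $\Theta_* \in \mathcal{C}_{t-1}$, $V_{t-1} \succeq \mu I$ and $\beta_{t-1} \leq \beta_T$.
Applying Cauchy--Schwarz to each row, we get
\begin{equation}\label{eq:width}
\|\Theta x - \Theta_* x\|_\infty \leq 2\sqrt{\beta_T}\, \|x\|_{V_{t-1}^{-1}} \leq \ell
\qquad \text{for all } \Theta \in \mathcal{C}_{t-1} \text{ and } x \in \mathcal{A}.
\end{equation}

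The set $\mathcal{Y}_\ell$ is nonempty because $\ell \leq H_{\mathcal{Y}}$.
Take any $y \in \mathcal{Y}_\ell$ and write $y = \Theta_* x$ with $x \in \mathcal{A}$.
By \eqref{eq:width}, every $\Theta \in \mathcal{C}_{t-1}$ satisfies $\Theta x \in y + \ell \mathcal{B} \subseteq \mathcal{E}$.
So $(x,\Theta_*)$ is one of the pairs over which the algorithm maximizes, and
\[
\text{Term I} \leq f(y_*) - f(y) \leq M \|y_* - y\|_2.
\]
Taking the infimum over $y$ gives $\text{Term I} \leq M \dist_2(y_*,\mathcal{Y}_\ell)$.

\subsection{Term II}

Let $w_t = \|x_t\|_{V_{t-1}^{-1}}$.
Since $x_t \in \mathcal{G}_{t-1}$, both $\tilde\Theta_t x_t$ and $\Theta_* x_t$ lie in $\mathcal{E}$.
Hence $x_t \in \mathcal{X}$, and Assumption \ref{ass:lip} with \eqref{eq:width} gives $\text{Term II} \leq 2M \sqrt{n\beta_T}\, w_t$.

The condition $T' \geq t_\delta$ implies $\mu \geq 4L^2 \log 2 \geq L^2$.
Thus $w_t \leq 1$, and so $w_t^2 \leq 2 \log(1 + w_t^2)$.
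We also have $\det V_t = (1 + w_t^2) \det V_{t-1}$ and $\det V_{T'} \geq \mu^d$, while $\det V_T \leq (\tr V_T / d)^d$ by the AM--GM inequality.
Therefore
\begin{equation}\label{eq:det}
\sum_{t = T'+1}^T w_t^2 \leq 2 \log \frac{\det V_T}{\det V_{T'}} \leq 2d \log \frac{d\nu + TL^2}{d\mu} \leq 2d \log \frac{TL^2}{d\nu}.
\end{equation}
For the last step, note that $\beta_T \geq \nu S^2$ and $\mathcal{Y} \subseteq LS\,\mathcal{B}$ give $2LS\sqrt{\nu/\mu} \leq \ell \leq H_{\mathcal{Y}} \leq LS$, so $\mu \geq 4\nu$.
Then $4d\nu \leq \tr V_T \leq d\nu + TL^2$ shows that $d\nu \leq TL^2$.
The fraction $(d\nu + TL^2)/(d\mu)$ is thus at most $2TL^2/(4d\nu)$.

\subsection{Complete Regret Bound}

For $t \leq T'$ we have $x_t \in \mathcal{G}^0 \subseteq \mathcal{X}$.
Both $y_*$ and $\Theta_* x_t$ then lie in $\mathcal{E} \cap LS\,\mathcal{B}$, so $r_t \leq 2M\sqrt{n}\,LS$.
Summing \eqref{eq:split} over the remaining rounds gives
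\[
R_T \leq 2M\sqrt{n}\,LST' + M(T - T') \dist_2(y_*,\mathcal{Y}_\ell) + 2M\sqrt{n\beta_T} \sum_{t = T'+1}^T w_t.
\]
By Cauchy--Schwarz and \eqref{eq:det}, the last sum is at most $\sqrt{2 (T - T')\, d \log (TL^2/(d\nu))}$.
This proves \eqref{eq:main}.
Since $\dist_2(y_*,\mathcal{Y}_\ell) \leq \mathrm{Sharp}_{\mathcal{Y}}(\ell)$, it also proves \eqref{eq:original}. \qed

\section{The Confidence Radius for Scalar Actions}\label{apx:scalar}

Appendix \ref{apx:main} uses only that $\beta_t$ is nondecreasing, that $\beta_T \geq \nu S^2$, and that the conclusion of Theorem \ref{thm:conf} holds.
The published radius for $d = 1$ has the first two properties but not the third.
We show that \eqref{eq:original} itself can then fail with probability greater than $2\delta$.

Let $d = n = 1$, $\Theta_* = L = S = R = \nu = 1$, $\mathcal{A} = [-1,1]$ and $\mathcal{E} = [-\frac12,\frac12]$, with independent standard normal noise.
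Let $f(y) = y$ on $\mathcal{E}$ and $f(y) = -K$ elsewhere, so that $M = 1$ for every $K$.
Explore with independent uniform draws from $\{\pm\frac12\}$, so that $\lambda_- = \frac14$, and note that $H_{\mathcal{Y}} = \frac12$.
Set $\delta = e^{-q}$, $T' = 200q$ and $T = T' + 1$, and let the integer $q$ tend to infinity.
The published radius $\sqrt{\beta_t} = \sqrt{q + \log(1 + t)} + 1$ makes both $\beta_{T'}$ and $\beta_T$ equal to $(1 + o(1))q$.
Hence $T'$ exceeds $t_\delta = 32q$ and $t_h = 128\beta_T - 8$ for large $q$.

Write $V = V_{T'} = 1 + 50q$ and $\rho = \sqrt{\beta_{T'}/V}$, which tends to $1/\sqrt{50}$.
Then $\mathcal{C}_{T'} = [\gamma - 2\rho, \gamma]$, where
\[
\gamma = 1 - \frac1V + \rho + \frac{\sqrt{V - 1}}{V} Z, \qquad Z \sim N(0,1).
\]
The event $\frac12 < \gamma < 1$ says that $Z$ lies in an interval with endpoints $-(1 + \frac12\sqrt{50} + o(1))\sqrt{q}$ and $-(1 + o(1))\sqrt{q}$.
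Its probability is $e^{-(1/2 + o(1))q}$, which exceeds $2\delta$ for large $q$.
On this event, $\mathcal{C}_{T'} \subset (0,1)$ and $\mathcal{G}_{T'} = [-\frac{1}{2\gamma}, \frac{1}{2\gamma}]$, so the algorithm plays the unsafe action $x_T = \frac{1}{2\gamma} > \frac12$.
All earlier rounds have nonnegative regret, and therefore $R_T \geq K$.
The right side of \eqref{eq:original} does not depend on $K$, so the bound fails on this event once $K$ is large enough.

\end{document}
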